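# How Much Ordering Does SINful Model Selection Need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** SIN model selection controls the probability of including a false edge in a Gaussian acyclic directed graph, provided that a total ordering of the $p$ variables is known. We determine the cost of this guarantee when only a partial ordering is known. Call a pair of variables $\lambda$-strong if all of its partial correlations are at least $\lambda$ in absolute value. Suppose that there are $n\ge 2p+2$ observations and that no sparsity is assumed. For every partial ordering, the smallest $\lambda$ at which an error-controlling procedure can find all $\lambda$-strong pairs, uniformly in the covariance matrix, is of order $\sqrt{\log M/n}$, where $M$ is the number of down-sets of the ordering. If $p=o(n)$, and both $\log p$ and the width of the ordering are $o(\log M)$, this threshold is asymptotic to $\sqrt{2\log M/n}$. The same results hold for LWF and AMP chain graphs with an unknown dependence chain. For maximal ancestral graphs the threshold is of order $\sqrt{p/n}$, even if a total ordering is known.

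*Key words and phrases.* Graphical model selection, simultaneous tests, minimax lower bounds, partial orders, chain graphs, ancestral graphs.

## 1. INTRODUCTION

In a Gaussian graphical model, each missing edge forces a partial correlation to vanish. The SIN method of Drton and Perlman (2004, 2007) selects a graph by testing these partial correlations simultaneously. It thereby controls the probability of including any false edge, whatever the true graph and its parameters.

The method tests one hypothesis per pair of variables. For this reason Drton and Perlman (2004, §2.5) require a total ordering for an acyclic directed graph (ADG), require a dependence chain for a chain graph, and leave ancestral graphs aside. One can dispense with these requirements by testing every conditioning set that might separate a pair, and including the edge only if all of the tests reject. This is an intersection–union test (Berger, 1982); see Strobl et al. (2016) for its use in graph selection. Its power can be bounded by a union bound over conditioning sets, as in Kalisch and Bühlmann (2007). However, exponentially many test statistics are then computed from only $p(p+1)/2$ sample covariances, so one might expect both the bound and the procedure to be wasteful.

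We show that, in the worst case, neither is. For every partial ordering and $n\ge 2p+2$, no procedure with the SIN guarantee improves on the union bound by more than a constant factor. Under the growth conditions of Theorem 1(ii), even the constant cannot be improved. The value of a prior ordering is therefore measured by the number of its down-sets. The main step is to construct a covariance matrix that lies close to a prescribed large family of conditional independence hypotheses, in nearly orthogonal directions, while every partial correlation of the pair concerned stays above $\lambda$.

Earlier optimality results concern more restricted models. Wang et al. (2024) and Gao et al. (2025) obtain the sample size $\lambda^{-2}\log p$ for polytrees and polyforests. Gao et al. (2022) treat sparse ADGs with either equal error variances or a known total ordering. Shojaie and Chen (2024) give algorithms for layered orderings. Franquesa Monés et al. (2026) prove exponential lower bounds on the number of queries to an independence oracle, which is a different resource from sample size. Closest in spirit is the result of Berk et al. (2013) that the largest $t$-statistic for one regression coefficient, over all submodels, can be of order $\sqrt p$. That result concerns particular statistics, whereas ours applies to every procedure.

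Section 2 sets up the problem and states the results. Section 3 gives the upper bound. Section 4 proves the lower bounds for ADGs and chain graphs. Section 5 treats ancestral graphs by means of a well-conditioned example. Two auxiliary lemmas are proved in the Appendix.

## 2. GAUSSIAN GRAPHICAL MODELS WITH A PARTIAL ORDERING

We observe $n$ independent copies of $Y\sim\mathcal N_p(\mu,\Sigma)$, where $\Sigma$ is nonsingular and $p\ge2$. Let $V=\{1,\dots,p\}$. For $S\subseteq V\setminus\{i,j\}$, write $\rho_{ij\cdot S}$ for the partial correlation of $Y_i$ and $Y_j$ given $Y_S$, and $r_{ij\cdot S}$ for its sample version. The model $N(G)$ consists of the normal distributions that obey the global Markov property of the graph $G$.

**2.1. Classes of graphs.** Let $P=(V,\prec)$ be a partial ordering, known *a priori*. A set $D\subseteq V$ is a *down-set* if $j\in D$ and $i\prec j$ imply $i\in D$. Let $M$ be the number of down-sets, and put $\ell=\log M$. The *width* $w$ is the largest size of an antichain, that is, of a set of pairwise incomparable elements. Distinct subsets of an antichain generate distinct down-sets, so

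$$\max(p+1,\,2^w)\le M\le 2^p. \tag{2.1}$$

We consider four classes of graphs.

- $\mathrm{ADG}(P)$ contains the ADGs that are well-numbered by some linear extension of $P$.
- $\mathrm{LWF}(P)$ and $\mathrm{AMP}(P)$ contain the chain graphs that have a dependence chain whose cumulatives are down-sets. They carry the LWF and the AMP Markov property, respectively.
- $\mathrm{AG}(P)$ contains the maximal ancestral graphs (Richardson and Spirtes, 2002) whose directed edges agree with some linear extension of $P$.

Each class contains $\mathrm{ADG}(P)$, and an ADG has the same model in all four. We use two facts from Drton and Perlman (2004, §§2.3–2.4). First, the model of a well-numbered ADG is defined by the equations $\rho_{ij\cdot\{1,\dots,j\}\setminus\{i,j\}}=0$ for the nonadjacent pairs $i<j$. Second, in either type of chain graph model, every nonadjacent pair satisfies $\rho_{ij\cdot D\setminus\{i,j\}}=0$ for some cumulative $D$.

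**2.2. Error control and resolution.** A *procedure*, possibly randomized, returns a set $\hat E$ of unordered pairs. It has *level* $\alpha$ for a class $\mathcal G$ if

$$\Pr[\text{every pair in }\hat E\text{ is adjacent in }G]\ge1-\alpha \tag{2.2}$$

for all $G\in\mathcal G$ and all distributions in $N(G)$. This is the SIN guarantee, stated for adjacencies because orientations need not be identifiable.

A pair $ij$ is *$\lambda$-strong* if $|\rho_{ij\cdot S}|\ge\lambda$ for all $S\subseteq V\setminus\{i,j\}$; compare the strong faithfulness condition of Zhang and Spirtes (2003). Fix $\alpha,\beta>0$ with $\Delta:=1-\alpha-\beta>0$. The *resolution* $\lambda^*(\mathcal G)$ is the infimum of those $\lambda\in(0,1]$ for which some level $\alpha$ procedure satisfies

$$\Pr[\hat E\text{ contains every }\lambda\text{-strong pair}]\ge1-\beta\quad\text{for all }(\mu,\Sigma). \tag{2.3}$$

This is a family-wise separation rate in the spirit of Fromont et al. (2016).

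**2.3. Main results.**

**Theorem 1.** *Let $\mathcal G$ be $\mathrm{ADG}(P)$, $\mathrm{LWF}(P)$ or $\mathrm{AMP}(P)$.*

*(i) There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $p\ge2$, all $P$ and all $n\ge2p+2$,*

$$c\sqrt{\ell/n}\le\lambda^*(\mathcal G)\le C\sqrt{\ell/n}.$$

*(ii) Along any sequence with $p/n\to0$ and $(w+\log p)/\ell\to0$,*

$$\lambda^*(\mathcal G)=(1+o(1))\sqrt{2\ell/n}.$$

*Moreover, for each fixed $\varepsilon\in(0,1)$ there are covariance matrices $\Sigma$ and pairs $ij$ along the sequence such that $ij$ is $(1-\varepsilon)\sqrt{2\ell/n}$-strong, yet every level $\alpha$ procedure includes $ij$ with probability at most $\alpha+o(1)$.*

**Theorem 2.** *There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $p\ge2$, all $P$ and all $n\ge2p+2$,*

$$c\sqrt{p/n}\le\lambda^*(\mathrm{AG}(P))\le C\sqrt{p/n}.$$

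**2.4. Examples.** Theorem 1(i) gives the following rates.

| Prior information | $M$ | Order of $n(\lambda^*)^2$ |
|---|---|---|
| Total ordering | $p+1$ | $\log p$ |
| Ordered blocks of sizes $m_h$, unordered inside | $1+\sum_h(2^{m_h}-1)$ | $\max_h m_h+\log p$ |
| $w$ chains of equal length, unordered between | $(1+p/w)^w$ | $w\log(1+p/w)$ |
| None | $2^p$ | $p$ |

The rate available under a total ordering is thus retained exactly when $M$ is polynomial in $p$. For ordered blocks, this means blocks of size $O(\log p)$. Theorem 1(ii) applies to the third row whenever $w\to\infty$, $p/w\to\infty$ and $p/n\to0$.

## 3. SELECTION UNDER A PARTIAL ORDERING

For the classes in Theorem 1, let $\mathcal C_{ij}$ consist of the sets $D\setminus\{i,j\}$ with $D$ a down-set. For $\mathrm{AG}(P)$, let it consist of all subsets of $V\setminus\{i,j\}$. If $i$ and $j$ are nonadjacent in the true graph, then $\rho_{ij\cdot S}=0$ for some $S\in\mathcal C_{ij}$. This follows from §2.1 or, for ancestral graphs, from maximality.

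Put $n_p=n-p-1$ and select

$$\hat E=\Big\{ij:\ \min_{S\in\mathcal C_{ij}}|r_{ij\cdot S}|>\kappa\Big\},\qquad \kappa=\sqrt{2\log(p^2/\alpha)/n_p}. \tag{3.1}$$

For ADGs with a total ordering, one set per pair suffices, and (3.1) then becomes SIN with a conservative cut-off.

**Lemma 3.** *Let $n\ge p+2$ and $x\ge0$. If $\rho_{ij\cdot S}=0$, then $\Pr[|r_{ij\cdot S}|>x]\le2e^{-n_px^2/2}$. If $|\rho_{ij\cdot S}|\ge\lambda\ge x$, then $\Pr[|r_{ij\cdot S}|\le x]\le e^{-n_p(\lambda-x)^2/2}$.*

To check the level of (3.1), apply the first bound to one separating set for each nonadjacent pair. The resulting probabilities sum to at most $\alpha$. To check (2.3), apply the second bound to every $\lambda$-strong pair and every $S\in\mathcal C_{ij}$. This gives

$$\lambda^*\le\sqrt{2/n_p}\,\Big(\sqrt{\log(p^2/\alpha)}+\sqrt{\log(p^2M/\beta)}\Big), \tag{3.2}$$

with $2^p$ in place of $M$ for $\mathrm{AG}(P)$. Since $M>p$, and $n_p\ge n/2$ when $n\ge2p+2$, all of the upper bounds in Theorems 1 and 2 follow.

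## 4. LOWER BOUNDS FOR ACYCLIC DIRECTED GRAPH AND CHAIN GRAPH MODELS

From now on $\mu=0$.

**4.1. Admissible sets.** Call $S$ *admissible* for $ij$ if the class contains a graph in which $i$ and $j$ are nonadjacent and whose model is $\{\rho_{ij\cdot S}=0\}$. By (2.2), every level $\alpha$ procedure satisfies

$$\Pr[ij\in\hat E]\le\alpha\quad\text{whenever }\rho_{ij\cdot S}=0\text{ for some admissible }S. \tag{4.1}$$

Let $D$ be a down-set, $j$ a maximal element of $D$, and $i\in D\setminus\{j\}$. Then $D\setminus\{i,j\}$ is admissible in all four classes. To see this, take a linear extension that lists first $D\setminus\{j\}$, then $j$, and then the remaining vertices. Deleting $i\to j$ from the corresponding complete ADG gives the required graph.

**4.2. Perturbing one correlation.** Let $U$ be a centered nonsingular Gaussian vector, and let $Q$ be the law of $n$ independent copies. Orthogonality of linear forms in $U$ always refers to their covariance under $Q$.

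Given orthonormal forms $\xi,\eta$ and $\theta\in(0,1)$, the *$(\xi,\eta,\theta)$-perturbation* of $Q$ is defined as follows. In each copy, $(\xi,\eta)$ is bivariate normal with unit variances and correlation $-\theta$. The forms orthogonal to $\xi$ and $\eta$ keep their joint law and remain independent of $(\xi,\eta)$. The result is again the law of a sample from a nonsingular normal distribution. For $\gamma\in(0,1)$ put

$$J=-\tfrac n2\log(1-\theta^2),\qquad T=\exp\big(J+\sqrt{2J/\gamma}\,\big). \tag{4.2}$$

Note that $J\le n\theta^2$ if $\theta\le1/2$.

The next lemma is an instance of the truncated second moment method; see Ingster and Suslina (2003) and, for related overlap calculations, Addario-Berry et al. (2010).

**Lemma 4.** *For $S$ in a finite nonempty index set, let $Q_S$ be the $(\xi_S,\eta_S,\theta_S)$-perturbation of $Q$, where $\theta_S\le\theta$. Let $L_S=dQ_S/dQ$. Suppose that every $\xi_S$ is orthogonal to every $\eta_{S'}$, and put $a_{SS'}=\operatorname{Cov}_Q(\xi_S,\xi_{S'})$ and $b_{SS'}=\operatorname{Cov}_Q(\eta_S,\eta_{S'})$.*

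*(i) $E_Q[L_SL_{S'}]=(1-\theta_S\theta_{S'}a_{SS'}b_{SS'})^{-n}$.*

*(ii) If a test $\phi$ satisfies $E_{Q_S}\phi\le\alpha$ for all $S$, then*

$$E_Q\phi\le\alpha+\Big(2\gamma+\operatorname*{ave}_{S,S'}c_{SS'}\Big)^{1/2},\qquad c_{SS'}=\min\big\{T,\ e^{J(a_{SS'}^2+b_{SS'}^2)}-1\big\},$$

*where the average is over all ordered pairs.*

We also need an elementary estimate. Suppose that $a$ and $b$ are independent random variables whose even moments are at most those of $\mathcal N(0,1/k)$. Expanding the exponential shows that, for $2J<k$,

$$E\,e^{J(a^2+b^2)}-1\le(1-2J/k)^{-1}-1=\frac{2J}{k-2J}. \tag{4.3}$$

The moment condition holds for a coordinate of a uniform unit vector in dimension at least $k$. It also holds for the mean of $k$ independent uniform signs.

The first application is the familiar cost of multiplicity.

**Lemma 5.** *In all four classes, $\lambda^*\ge(\Delta/2)\sqrt{\log p/n}$ for $n\ge p$.*

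*Proof.* Let $Y=U\sim\mathcal N_p(0,I)$ and $\theta=(\Delta/2)\sqrt{\log p/n}$. The empty graph belongs to the class, so $Q[\hat E\ne\emptyset]\le\alpha$. Under the $(U_1,U_v,\theta)$-perturbation, the pair $1v$ is $\theta$-strong. Let $\bar L$ be the average likelihood ratio over $v=2,\dots,p$. By Lemma 4(i) and Bernoulli's inequality,

$$E_Q(\bar L-1)^2=\frac{e^{2J}-1}{p-1}\le\frac{p^{\Delta^2/2}-1}{p-1}\le\frac{\Delta^2}2.$$

Hence, under at least one of the perturbations, $\Pr[\hat E\neq\emptyset]\le\alpha+\Delta/\sqrt2<1-\beta$. $\square$

**4.3. A covariance matrix close to many hypotheses.** Fix a pair $ij$ and a partition $V\setminus\{i,j\}=A\cup B$. A nonempty family $\mathcal S$ of subsets of $A\cup B$ is *balanced* if $|S\cap A|$ and $|S\cap B|$ are both constant on $\mathcal S$. Given an integer $k\ge1$, call $(S,S')$ *far* if the symmetric difference $S\triangle S'$ has at least $2k$ elements in each of $A$ and $B$.

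**Proposition 6.** *Let $\mathcal S$ be a balanced family of admissible sets for $ij$. Let $f$ be the fraction of its ordered pairs that are not far. Let $0<\lambda<\theta<1$ and $\gamma\in(0,1)$, define $J$ and $T$ by (4.2), and suppose that $2J<k$. Put*

$$q=\frac2\pi\arccos\frac\lambda\theta,\qquad \omega=Tf+\frac{2J}{k-2J}.$$

*Then there is a nonsingular $\Sigma$ at which $ij$ is $\lambda$-strong and every procedure obeying (4.1) satisfies*

$$\Pr[ij\in\hat E]\le\alpha+\big(3\gamma+\omega/q^2\big)^{1/2}. \tag{4.4}$$

*Proof. Step 1: a random configuration of vectors.* Write $s=|S\cap A|$ and $s'=|S\cap B|$ for $S\in\mathcal S$. Draw independent standard normal vectors

$$g_v\in\mathbb R^{s+1}\quad(v\in A\cup\{i\}),\qquad g_v\in\mathbb R^{s'+1}\quad(v\in B\cup\{j\}).$$

Almost surely each of the two collections is in general position.

For $S\in\mathcal S$, the vectors $g_v$ with $v\in S\cap A$ span a hyperplane. Let $\nu_S$ be its unit normal, with the sign chosen so that $x_S:=\langle g_i,\nu_S\rangle>0$. Define $\nu'_S$ and $y_S:=\langle g_j,\nu_S'\rangle>0$ in the same way from $S\cap B$. Call $S$ *good* if

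$$\frac{2x_Sy_S}{x_S^2+y_S^2}>\frac\lambda\theta. \tag{4.5}$$

The variables $x_S$ and $y_S$ are independent and half-normal. The left side of (4.5) is therefore distributed as $\sin2\psi$, with $\psi$ uniform on $(0,\pi/2)$. So each $S$ is good with probability $q$.

Let $a_{SS'}=\langle\nu_S,\nu_{S'}\rangle$ and $b_{SS'}=\langle\nu'_S,\nu'_{S'}\rangle$, and define $c_{SS'}$ as in Lemma 4. Suppose that $(S,S')$ is far. By balance, $(S\setminus S')\cap A$ and $(S'\setminus S)\cap A$ have the same size $d\ge k$.

Condition on the vectors indexed by $S\cap S'\cap A$. Their orthogonal complement has dimension $d+1$ and contains $\nu_S$ and $\nu_{S'}$. The lines spanned by these two normals now depend on disjoint sets of vectors, so they are independent. By rotational invariance they are uniform in that complement. Thus $a_{SS'}^2$ is distributed as a squared coordinate of a uniform unit vector in $\mathbb R^{d+1}$. The same argument applies, independently, to $b_{SS'}^2$. By (4.3), $E\,c_{SS'}\le2J/(k-2J)$.

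*Step 2: fixing the vectors.* Let $F$ be the fraction of good sets, and let $\bar c$ be the average of $c_{SS'}$ over $\mathcal S\times\mathcal S$. Step 1 gives $EF^2\ge q^2$. Together with $c_{SS'}\le T$, it also gives $E\bar c\le\omega$. Hence $E[\omega F^2/q^2-\bar c]\ge0$, and we can fix a configuration in general position with $\bar c\le\omega F^2/q^2$.

The diagonal terms make $\bar c$ positive, so $F>0$. Since all $c_{SS'}$ are nonnegative,

$$\operatorname*{ave}_{S,S'\text{ good}}c_{SS'}\le\bar c/F^2\le\omega/q^2. \tag{4.6}$$

*Step 3: two independent groups of variables.* Let $X\in\mathbb R^{s+1}$, $X'\in\mathbb R^{s'+1}$ and $Z\in\mathbb R^p$ be independent standard normal vectors. For $\tau>0$ set

$$U_v=\langle g_v,X\rangle+\tau Z_v\quad(v\in A\cup\{i\}),\qquad U_v=\langle g_v,X'\rangle+\tau Z_v\quad(v\in B\cup\{j\}).$$

Then $U$ is nonsingular, and the two groups are independent.

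For any $S\subseteq A\cup B$, write the residuals of $U_i$ and $U_j$ after regression on $U_S$ as $x_S(\tau)\xi_S$ and $y_S(\tau)\eta_S$. Here $x_S(\tau),y_S(\tau)>0$, and $\xi_S,\eta_S$ have unit variance. Each $\xi_S$ involves only the first group and each $\eta_S$ only the second. The orthogonality required in Lemma 4 therefore holds.

If $S\in\mathcal S$, then $U_S$ is still nonsingular at $\tau=0$. The residuals there are $x_S\langle\nu_S,X\rangle$ and $y_S\langle\nu'_S,X'\rangle$. By continuity, as $\tau\to0$,

$$x_S(\tau)\to x_S,\quad y_S(\tau)\to y_S,\quad \operatorname{Cov}(\xi_S,\xi_{S'})\to a_{SS'},\quad \operatorname{Cov}(\eta_S,\eta_{S'})\to b_{SS'}$$

for all $S,S'\in\mathcal S$. Fix $\tau$ so small that, with these quantities in place of their limits, (4.5) still holds for every good $S$ and the average in (4.6) is at most $\omega/q^2+\gamma$.

*Step 4: joining the groups.* Choose $t\in(0,1)$ with $2t/(1+t^2)=\lambda$, and put

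$$Y_i=U_i+tU_j,\qquad Y_j=U_j+tU_i,\qquad Y_v=U_v\quad(v\ne i,j).$$

This linear map is invertible. Let $\Sigma$ be the covariance matrix of $Y$. For an arbitrary $S\subseteq A\cup B$, write $x=x_S(\tau)$ and $y=y_S(\tau)$. The inequality of arithmetic and geometric means gives

$$\rho_{ij\cdot S}=\frac{t(x^2+y^2)}{\sqrt{(x^2+t^2y^2)(y^2+t^2x^2)}}\ge\frac{2t}{1+t^2}=\lambda .$$

So $ij$ is $\lambda$-strong at $\Sigma$.

Now let $S$ be good, and put $\theta_S=\lambda(x^2+y^2)/(2xy)$. By (4.5), $\theta_S<\theta$. Under the $(\xi_S,\eta_S,\theta_S)$-perturbation, $Y_S=U_S$ remains independent of $(\xi_S,\eta_S)$. Consequently

$$\operatorname{Cov}(Y_i,Y_j\mid Y_S)=t(x^2+y^2)-(1+t^2)xy\,\theta_S=0.$$

By (4.1), each of these perturbations gives the event $\{ij\in\hat E\}$ probability at most $\alpha$. Lemma 4(ii), applied to the good sets, yields (4.4). $\square$

**4.4. Counting down-sets.** We now extract a suitable family from any partial ordering with many down-sets.

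**Lemma 7.** *If $M\ge2(p+1)$ and $k\ge1$, then there are a pair $ij$, a partition $A\cup B$ and a balanced family of admissible sets for which*

$$f\le2p^6\left\{\binom{2w+8k}{8k}\frac1M+e^{-k}\right\}. \tag{4.7}$$

*Proof.* At least $M/2$ down-sets have two or more elements. In each of them, choose a maximal element $j$ and another element $i$. Some pair $(i,j)$ is chosen at least $M/(2p^2)$ times. Removing $i$ and $j$ from the corresponding down-sets gives a family $\mathcal S_0$ of admissible sets, and does not change symmetric differences.

By the theorem of Dilworth (1950), $V$ can be partitioned into $w$ chains. A down-set meets each chain in an initial segment. It is therefore determined by the vector in $\mathbb Z^w$ of the lengths of these segments, and $|D\triangle D'|$ is the $\ell_1$ distance between the vectors. Splitting an integer vector into its positive and negative parts shows that at most $\binom{2w+8k}{8k}$ down-sets lie within distance $8k$ of a given one.

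Assign the vertices of $V\setminus\{i,j\}$ to $A$ or $B$ by independent fair coins. Suppose that $|S\triangle S'|=d>8k$. By Hoeffding's inequality, $(S,S')$ fails to be far with probability at most $2e^{-d/8}\le2e^{-k}$. Hence there is a partition for which the fraction of ordered pairs from $\mathcal S_0$ that are not far is at most

$$2p^2\binom{2w+8k}{8k}\frac1M+2e^{-k}.$$

Finally, $(|S\cap A|,|S\cap B|)$ takes at most $p^2$ values. Passing to the largest balanced subfamily multiplies the bound on this fraction by at most $p^4$. $\square$

**4.5. Proof of Theorem 1.** Only the lower bounds remain to be proved.

*Part (i).* Choose $K\ge1200$ such that $14\cdot2^{-K/400}\le\Delta^2/10$. If $\ell<K\log p$, the claim follows from Lemma 5.

Otherwise let $k=\lfloor\ell/100\rfloor$, so that $k\ge\ell/200$. By (2.1), $2w\le3\ell$. Since $h\mapsto h\log\{e(1+3\ell/h)\}$ is increasing,

$$\log\binom{2w+8k}{8k}\le8k\log\Big\{e\Big(1+\frac{3\ell}{8k}\Big)\Big\}\le0.08\,\ell\log(38.5\,e)\le\frac\ell2 .$$

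Also $p^6\le e^{\ell/200}$. Lemma 7 therefore provides a family with $f\le8e^{-\ell/200}$.

Take $\lambda=c\sqrt{\ell/n}$ with $c\le1/4$, and take $\theta=2\lambda$ and $\gamma=\Delta^2/6$. Then $q=2/3$, $\theta\le1/2$ and $J\le4c^2\ell$. If $c$ is small enough in terms of $\Delta$, then $2J<k$ and

$$\frac{2J}{k-2J}\le\frac{\Delta^2}{10},\qquad \log T\le J+\frac J\gamma+\frac12\le\frac{\ell}{400}+\frac12 .$$

Hence $Tf\le14e^{-\ell/400}\le\Delta^2/10$, and $\omega\le\Delta^2/5$. Proposition 6 gives a covariance matrix and a $\lambda$-strong pair that every level $\alpha$ procedure includes with probability at most

$$\alpha+\Delta\sqrt{\tfrac12+\tfrac9{20}}<1-\beta.$$

Thus $\lambda^*\ge\lambda$.

*Part (ii).* The assumptions imply that $\ell\to\infty$ and that eventually $M\ge2(p+1)$. Let $k=\lceil\ell^2/w\rceil$. Then $k/\ell\to\infty$, while

$$\log\binom{2w+8k}{2w}\le2w\log\{e(1+4k/w)\}=O\big(w\log(\ell/w)\big)=o(\ell).$$

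Lemma 7 gives $f\le e^{-(1-o(1))\ell}$. Take

$$\lambda=(1-\varepsilon)\sqrt{2\ell/n},\qquad\theta=(1-\varepsilon/2)\sqrt{2\ell/n},\qquad\gamma=\ell^{-1/2}.$$

Then $q$ is a positive constant. Since $\ell\le p=o(n)$, we have $\theta\to0$, so both $J$ and $\log T$ equal $(1-\varepsilon/2)^2\ell+o(\ell)$. Therefore $Tf\to0$ and $J/k\to0$. The right side of (4.4) is $\alpha+o(1)$, as claimed. Since $\varepsilon$ is arbitrary, $\lambda^*\ge(1-o(1))\sqrt{2\ell/n}$. $\square$

## 5. LOWER BOUNDS FOR ANCESTRAL GRAPH MODELS

**5.1. Example: Two joined stars.** The matrix in Proposition 6 may be nearly singular. When the admissible sets vary freely on a group of vertices, a well-conditioned tree suffices. The example uses the difficulty of detecting a small low-rank change of covariance in an unknown direction; compare Onatski et al. (2013).

**Proposition 8.** *Let $R\subseteq V\setminus\{i,j\}$ have $4k\ge4$ elements. Suppose that every subset of $R$ equals $S\cap R$ for some $S$ that is admissible for $ij$. For $0<\lambda\le1/18$ there is a covariance matrix $\Sigma$ with the following properties.*

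*(i) Its eigenvalues lie in $[1/9,49]$. It is Markov to an ADG consisting of a tree on $R\cup\{i,j\}$ and isolated vertices.*

*(ii) The edge $ij$ of this tree is $\lambda$-strong, and the other edges are $(5k)^{-1/2}$-strong.*

*(iii) At $\Sigma$, every procedure obeying (4.1) satisfies $\Pr[ij\in\hat E]\le\alpha+18\lambda\sqrt{n/k}$.*

*Proof.* Split $R$ into sets $A$ and $B$ of size $2k$. Put $\theta=9\lambda\le1/2$ and $\delta=\theta/(6-2\theta^2)$, so that $\theta/6\le\delta\le1/11$. Let $U\sim\mathcal N_p(0,I)$. Define $Y_v=U_v$ for $v\neq i,j$, and

$$Y_i=U_i+\frac1{\sqrt{2k}}\sum_{v\in A}U_v,\qquad Y_j=U_j+\frac1{\sqrt{2k}}\sum_{v\in B}U_v+\delta Y_i.$$

(i) We have $Y=(I-\Gamma)^{-1}U$, where the matrix $\Gamma$ of edge coefficients satisfies $\|\Gamma\|\le2$ and $\Gamma^3=0$. So the singular values of $(I-\Gamma)^{-1}$ lie in $[1/3,7]$.

(ii) Let $S\subseteq V\setminus\{i,j\}$. Given $Y_S$, the variables $Y_i$ and $Y_j-\delta Y_i$ are independent, with variances in $[1,2]$. Hence $\lambda\le\delta/\sqrt{2+\delta^2}\le\rho_{ij\cdot S}\le\sqrt2\,\delta$.

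For $v\in A\setminus S$ we have $\rho^2_{vi\cdot S}\ge1/(4k)$. Since $Y_v$ and $Y_j$ are independent given $(Y_i,Y_S)$, adding $j$ to $S$ multiplies this squared correlation by at least $1-\rho_{ij\cdot S}^2\ge4/5$. For $v\in B\setminus S$, the squared partial correlation of $v$ and $j$, given $S$ or $S\cup\{i\}$, is at least $1/\{2k(2+2\delta^2)\}\ge1/(5k)$.

(iii) We may assume that $n\theta^2\le k/4$, since otherwise the bound exceeds one. Arrange each of $A$ and $B$ in $k$ pairs. Let $H\subseteq R$ contain exactly one vertex from every pair, and put

$$X_-=k^{-1/2}\sum_{v\in A\cap H}U_v,\qquad X_+=k^{-1/2}\sum_{v\in A\setminus H}U_v,\qquad \xi_H=\frac{X_+-X_-}{\sqrt2}.$$

Define $X'_\pm$ and $\eta_H$ in the same way from $B$.

Under the $(\xi_H,\eta_H,\theta)$-perturbation, each of $(X_+,X_-)$ and $(X'_+,X'_-)$ is standard normal, and $\operatorname{Cov}(X_\sigma,X'_{\sigma'})=-\sigma\sigma'\theta/2$ for signs $\sigma,\sigma'$. Taking a Schur complement gives

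$$\operatorname{Var}(X_+\mid X_-,X'_-)=\frac{4-2\theta^2}{4-\theta^2},\qquad \operatorname{Cov}(X_+,X'_+\mid X_-,X'_-)=\frac{-2\theta}{4-\theta^2}.$$

Choose an admissible $S$ with $S\cap R=H$. The span of $Y_S$ is generated by $X_-$, $X_-'$ and forms that are independent of $(X_\pm,X'_\pm,U_i,U_j)$. Since $Y_i=U_i+(X_++X_-)/\sqrt2$, and similarly for $Y_j-\delta Y_i$, we obtain

$$\operatorname{Cov}(Y_i,Y_j\mid Y_S)=\frac{-\theta+\delta(6-2\theta^2)}{4-\theta^2}=0.$$

So (4.1) applies to each of these perturbations.

For independent uniform $H$ and $H'$, the covariances $a_{HH'}$ and $b_{HH'}$ are independent means of $k$ uniform signs. Apply Lemma 4(ii) and (4.3), and let $\gamma\to0$. Since $2J\le2n\theta^2\le k/2$,

$$\Pr[ij\in\hat E]\le\alpha+\Big(\frac{2J}{k-2J}\Big)^{1/2}\le\alpha+2\theta\sqrt{n/k}.\qquad\square$$

For ADGs, the hypothesis of Proposition 8 holds whenever $R\cup\{i,j\}$ is an antichain. Indeed, for $H\subseteq R$ one applies §4.1 to the down-set generated by $H\cup\{i,j\}$.

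Suppose, for instance, that no ordering is known, $p\ge6$ and $\lambda\le\min\{1/18,(2p)^{-1/2}\}$. Taking $k=\lfloor(p-2)/4\rfloor$ gives a forest all of whose edges are $\lambda$-strong. A level $\alpha$ procedure needs at least of order $p/\lambda^2$ observations to recover its skeleton with probability $1-\beta$.

**5.2. Proof of Theorem 2.** Let $i$ and $j$ be the last two vertices of a linear extension of $P$. We claim that every $S\subseteq V\setminus\{i,j\}$ is admissible in $\mathrm{AG}(P)$.

Draw $v\to i$ and $v\to j$ for each $v\in S$. Leave $i$ and $j$ nonadjacent, and join every remaining pair by a bidirected edge. The graph is ancestral, because $i$ and $j$ have no children. Its directed edges agree with the linear extension.

Only $i$ and $j$ can be separated in this graph. The paths of length two show that $S$ is the only possible separating set. It does separate them, because on any path from $i$ to $j$ the first interior vertex is either a noncollider in $S$ or a childless collider outside $S$. Hence the graph is maximal and its model is $\{\rho_{ij\cdot S}=0\}$. This proves the claim.

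For $p\ge6$, apply Proposition 8 with $k=\lfloor(p-2)/4\rfloor\ge p/9$ and $\lambda=(\Delta/20)\sqrt{k/n}$. The pair $ij$ is then included with probability at most $\alpha+0.9\Delta<1-\beta$. For $p\le5$, use Lemma 5. The upper bound is (3.2). $\square$

## 6. CONCLUDING REMARKS

Propositions 6 and 8 use only (4.1), which is error control for a single prespecified pair. They continue to hold if the procedure is tailored to the matrix $\Sigma$. The loss that they describe is due to the unknown conditioning set, and no refinement of the Šidák or Holm adjustment can recover it.

Requiring (2.2) only for faithful distributions would not change the bounds. Each null model used above is the model of an ADG. Faithful distributions are dense in such a model (Spirtes et al., 2000, Thm. 3.2), and rejection probabilities are continuous in $\Sigma$. The null distributions may, however, be dense and have weak edges. Our results therefore concern the unrestricted SIN guarantee, and not procedures that are valid only under sparsity or strong faithfulness.

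We have not determined the sharp constant outside the regime of Theorem 1(ii), in particular when no ordering is known. It would also be useful to know whether the number of initial segments governs the resolution for an arbitrary set of candidate total orderings.

## APPENDIX A. PROOFS OF THE AUXILIARY LEMMAS

We use two facts about an $L$-Lipschitz function $F$ of a standard normal vector (Boucheron et al., 2013, Thms. 3.20 and 5.6):

$$\operatorname{Var}F\le L^2,\qquad \Pr[F-EF\ge z]\le e^{-z^2/(2L^2)}\quad(z\ge0).$$

The first implies that $E\chi_m\ge\sqrt{m-1}$.

*Proof of Lemma 3.* We may assume that $\rho=\rho_{ij\cdot S}\ge0$ and $x<1$. Write $\rho=\sin u$ and $x=\sin v$ with $u,v\in[0,\pi/2)$.

The statistic $r=r_{ij\cdot S}$ is distributed as the correlation of a $2\times2$ Wishart matrix with $m=n-1-|S|\ge n_p+2$ degrees of freedom (Anderson, 2003, Thm. 4.3.5). By the Bartlett decomposition,

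$$\frac r{\sqrt{1-r^2}}\overset d=\frac{\chi_m\tan u+Z}{\chi_{m-1}},$$

where $Z\sim\mathcal N(0,1)$ and the three variables on the right are independent. Thus $\Pr[r\le x]=\Pr[F\le0]$, where

$$F=\chi_m\tan u+Z-\chi_{m-1}\tan v.$$

As a function of the underlying standard normal vector, $F$ has Lipschitz constant at most $(1+\tan^2u+\tan^2v)^{1/2}\le1/(\cos u\cos v)$.

If $u=0$, then $EF\le-\sqrt{n_p}\tan v$, so $\Pr[r>x]\le e^{-n_px^2/2}$. Symmetry gives the first claim. If $u\ge v$, then

$$EF\ge\sqrt{n_p}\,(\tan u-\tan v)=\frac{\sqrt{n_p}\,\sin(u-v)}{\cos u\cos v}.$$

The second claim follows because $\sin(u-v)\ge\sin u-\sin v\ge\lambda-x$. $\square$

*Proof of Lemma 4.* (i) Let $h_m$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation is

$$\sum_{m\ge0}(-\theta_S)^mh_m(\xi_S)h_m(\eta_S),$$

and the series converges in mean square. Under $Q$, the pairs $(\xi_S,\xi_{S'})$ and $(\eta_S,\eta_{S'})$ are independent. Moreover, $E[h_m(\xi_S)h_{m'}(\xi_{S'})]$ equals $a_{SS'}^m$ if $m=m'$ and is zero otherwise, and likewise for $\eta$. One observation therefore contributes the factor $\sum_m(\theta_S\theta_{S'}a_{SS'}b_{SS'})^m$, which proves (i).

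(ii) Diagonalize the covariance matrix of $(\xi_S,\eta_S)$. Under $Q_S$, the log likelihood ratio of one observation is then distributed as

$$-\tfrac12\log(1-\theta_S^2)+\tfrac12\theta_S(Z_1^2-Z_2^2),$$

with $Z_1,Z_2$ independent and standard normal. So $\log L_S$ has mean at most $J$ and variance $n\theta_S^2\le2J$ under $Q_S$. Chebyshev's inequality gives $Q_S[L_S>T]\le\gamma$.

Put $\tilde L_S=L_S\mathbf 1\{L_S\le T\}$ and $\tilde L=\operatorname{ave}_S\tilde L_S$. Then $E_Q\tilde L\ge1-\gamma$ and $E_Q[\tilde L_S\tilde L_{S'}]\le T$. Writing $a=a_{SS'}$ and $b=b_{SS'}$, part (i) and Bernoulli's inequality also give

$$E_Q[\tilde L_S\tilde L_{S'}]\le(1-\theta^2|ab|)^{-n}\le e^{2J|ab|}\le e^{J(a^2+b^2)}.$$

Consequently

$$E_Q(\tilde L-1)^2=(E_Q\tilde L^2-1)+2(1-E_Q\tilde L)\le\operatorname*{ave}_{S,S'}c_{SS'}+2\gamma.$$

Finally, $E_Q\phi\le E_Q[\tilde L\phi]+E_Q|\tilde L-1|$. The first term is at most $\alpha$, and the Cauchy–Schwarz inequality bounds the second as required. $\square$
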